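\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stabilization by finite dimensional backstepping]{A short proof of stabilization by finite dimensional backstepping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{backstepping, boundary feedback, reaction-diffusion equation, decay rate}
\subjclass[2020]{35K57, 93C20, 93D15, 93D23}

\begin{abstract}
We give a short, self-contained proof of the theorems of Kalantarov, \"Ozsar{\i} and Y{\i}lmaz on boundary stabilization of a reaction-diffusion equation through finitely many Fourier modes. We keep their controller and their admissibility hypothesis, and we take data in $L^2$ or compatible data in $H^1$. The linear closed loop is solved by a series, which gives its exact decay rate. When this rate is positive, one differential inequality shows that the cubic equation decays at the same rate, in both norms, for data that are small in $L^2$. Their explicit smallness condition is recovered, with a misprinted parameter range and the constants read as their proof requires.
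\end{abstract}
\maketitle

\section{Introduction}

The purpose of this note is to simplify the proof of the stabilization theorems of Kalantarov, \"Ozsar{\i} and Y{\i}lmaz \cite{KOY}. These theorems concern the plant
\begin{equation}\label{plant}
\begin{cases}
u_t-\nu u_{xx}-\alpha u+\kappa u^3=0,\quad x\in(0,L),\ t>0,\\
u(0,t)=0,\quad u(L,t)=g(P_Nu(t)),\\
u(x,0)=u_0(x),
\end{cases}
\end{equation}
where $\nu,\alpha>0$. The linear model has $\kappa=0$ and the nonlinear one has $\kappa=\pm1$. The feedback depends on a gain $\mu>0$ and sees only the projection $P_Nu$ onto the first $N\ge1$ sine modes:
\begin{equation}\label{feedback}
g(P_Nu)=\int_0^Lk(L,y)\,(\Gamma P_Nu)(y)\,dy,\qquad \Gamma=I-P_N\Phi_N.
\end{equation}
The kernel $k$ and the operator $\Phi_N$ are recalled in Section \ref{sec:trans}. The pairs $(\mu,N)$ for which $\Phi_N$ is defined are called \emph{admissible}.

\subsection{Preliminaries}
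All function spaces are over $(0,L)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and set
\[
\lambda_j=\Big(\frac{j\pi}{L}\Big)^2,\qquad e_j=\sqrt{\frac2L}\,\sin\frac{j\pi x}{L},\qquad \hat v_j=(v,e_j),\qquad P_nv=\sum_{j\le n}\hat v_je_j.
\]
Let $\|v\|_i=\|v^{(i)}\|$. Then $\|v\|_i^2=\sum_j\lambda_j^i\hat v_j^2$ on $L^2$, $H_0^1$ and $H^2\cap H_0^1$, for $i=0,1,2$ respectively.

On $V=\{v\in H^1:v(0)=0\}$ the norm $\|\cdot\|_1$ is equivalent to the $H^1$ norm. Operator norms on $L^2$ and on $V$ are also denoted by $\|\cdot\|_0$ and $\|\cdot\|_1$. For $v\in V$ we have $\|v\|_{L^\infty}^2\le2\|v\|\|v\|_1$, and hence the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|v^3\|\le c^*\|v\|^2\|v\|_1,\qquad v\in V,
\end{equation}
where $c^*\le2$ is the best constant.

Throughout, $\ell\in\{0,1\}$, and $X^\ell$ is the space of functions that lie in $L^\infty(0,\tau;H^\ell)\cap L^2(0,\tau;H^{\ell+1})$ for every $\tau>0$. A \emph{solution} of \eqref{plant} is a function $u\in X^0$, locally absolutely continuous in $t\ge0$ with values in $H^{-1}$, which starts at $u_0$ and satisfies the equation and the boundary conditions for a.e.\ $t$. For $\ell=1$ we call $u_0\in H^\ell$ \emph{compatible} if $u_0(0)=0$ and $u_0(L)=g(P_Nu_0)$. For $\ell=0$ every $u_0\in L^2$ is compatible.

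\subsection{Problem statements}
Two questions are addressed in \cite{KOY}, with small data when $\kappa\ne0$.

\begin{prob}\label{p1}
How large must $\mu$ and $N$ be for the solutions of \eqref{plant} to decay in $H^\ell$ at a prescribed exponential rate?
\end{prob}

\begin{prob}\label{p2}
How many modes are needed if any positive rate will do?
\end{prob}

\subsection{Discussion of previous work and motivation}
The kernel $k$ comes from classical backstepping \cite{Liu,KS}. Approximations of backstepping controllers by finitely many modes were studied in \cite{WRE}. The feedback \eqref{feedback}, the transformation and target model below, and the use of \eqref{GN} for the cubic term are due to \cite{KOY}.

The proof in \cite{KOY} treats the damping $\mu P_Nw$ of the target model as a perturbation of $\mu w$. The error is absorbed by inequalities with free parameters, which are optimized separately for $L^2$ and $H^1$, and again for Problem \ref{p2}. The nonlinear case adds inhomogeneous linear estimates, a local contraction argument and two Bernoulli inequalities, and it gives up part of the rate. Rates of the same form are obtained for the complex Ginzburg--Landau equation in \cite{MOY}.

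No perturbation argument is needed, because the target model is diagonal. Moving finitely many eigenvalues and leaving the others in place is an old idea \cite{Tri,CT}. The work closest to this point of view is that of Boulard and Hayat \cite{BH}. For almost every sufficiently large gain, they construct a feedback that makes an abstract parabolic system equivalent to the same diagonal target. They deduce nonlinear decay in the state space, on a ball whose radius their theorem leaves unspecified. Here we must treat the given feedback \eqref{feedback}, every admissible gain, two norms and an explicit radius. A direct computation does all of this.

\subsection{Methodology}
The proof has three steps.

\noindent\textbf{\textit{Step i.}} Let $\Upsilon v(x)=\int_0^xk(x,y)v(y)\,dy$, $T_n=I+\Upsilon P_n$ and $T=T_N$. The substitution $u=Tw$ turns \eqref{plant} into the target model
\begin{equation}\label{target}
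w_t+Aw+\kappa F(w)=0,\qquad w(t)\in H_0^1,\qquad w(0)=w_0=T^{-1}u_0,
\end{equation}
where $A=-\nu\partial_x^2-\alpha+\mu P_N$ and $F(w)=T^{-1}[(Tw)^3]$. The recursion that defines $\Phi_N$ is the Sherman--Morrison formula \cite{SM}, and this gives $T^{-1}$ at once.

\noindent\textbf{\textit{Step ii.}} We have $Ae_j=\sigma_je_j$, where
\begin{equation}\label{sigma}
\sigma_j=\begin{cases}\nu\lambda_j-\alpha+\mu,&j\le N,\\ \nu\lambda_j-\alpha,&j>N,\end{cases}
\qquad \sigma:=\min_j\sigma_j=\min\{\sigma_1,\sigma_{N+1}\}.
\end{equation}
So the linear theory is Parseval's identity, and the conditions of \cite{KOY} on $\mu$ and $N$ reduce to lower bounds for $\sigma_1$ and $\sigma_{N+1}$.

\noindent\textbf{\textit{Step iii.}} For an explicit $R$, the cubic term uses up at most the fraction $\|w\|^2/R$ of the dissipation. This fraction is the same at the $L^2$ and $H^1$ levels. Consequently, along the Galerkin approximations, the quotient
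\[
\frac{\|w\|_\ell^2}{1-\|w\|^2/R}
\]
decays at least like $e^{-2\sigma t}$. This gives global existence and decay together. For $\ell=0$ the quotient is the familiar substitution that linearizes the logistic equation.

\subsection{Main results}
Below, $c$ denotes a constant that depends only on $k$, $N$ and $L$. We begin with the linear model.

\begin{thm}\label{thm:lin}
Let $\kappa=0$, let $(\mu,N)$ be admissible, and let $u_0\in H^\ell$ be compatible. Then \eqref{plant} has a unique solution. It belongs to $X^\ell$ and satisfies
\[
\|u(t)\|_{H^\ell}\le c\,e^{-\sigma t}\|u_0\|_{H^\ell},\qquad t\ge0.
\]
No larger exponent than $\sigma$ works for all such $u_0$.
\end{thm}

For the nonlinear model put $c_0=\|T^{-1}\|_0$ and $c_1=c^*\|T\|_1\|T\|_0^2$.

\begin{thm}\label{thm:nl}
Let $\kappa=\pm1$, let $(\mu,N)$ be admissible, and let $u_0\in H^\ell$ be compatible. Suppose that $d\in(0,1)$, $0<\epsilon\lambda_1<2\eta$, and
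\begin{gather}
\sigma_j\ge\eta+\frac\epsilon2(\lambda_j-\lambda_1)\quad\text{for all }j\ge1,\label{gap}\\
\|T^{-1}u_0\|^2\le dR,\qquad R:=\frac{\sqrt{\epsilon(2\eta-\epsilon\lambda_1)}}{c_0c_1}.\label{small}
\end{gather}
Then \eqref{plant} has a unique global solution. It belongs to $X^\ell$ and satisfies
\[
\|u(t)\|_{H^\ell}\le\frac{c}{\sqrt{1-d}}\,e^{-\sigma t}\|u_0\|_{H^\ell},\qquad t\ge0.
\]
\end{thm}

Whenever $\sigma>0$, condition \eqref{gap} holds with $\eta=\sigma/2$ and small $\epsilon$. Other choices of $\eta$ give the results of \cite{KOY}. Case (a) below corresponds to their Theorems 1.4 and 1.5, which answer Problem \ref{p1}. Case (b) corresponds to their Theorems 1.7 and 1.9, which answer Problem \ref{p2}.

\begin{thm}\label{thm:KOY}
Let $(\mu,N)$ be admissible and let $u_0\in H^\ell$ be compatible. Assume one of the following.
\begin{itemize}
\item[(a)] $\mu>\alpha-\nu\lambda_1\ge0$ and $N>\max\big\{\frac{\mu}{2\nu\lambda_1}-1,\frac{\mu}{\mu+\nu\lambda_1-\alpha}-1\big\}$. In this case put
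\[
s=1,\qquad \eta=\nu\lambda_1-\alpha+\mu\Big(1-\frac1{N+1}\Big).
\]
\item[(b)] $\lambda_N<\frac\alpha\nu<\lambda_{N+1}$ and $2(\alpha-\nu\lambda_1)\big(1-\frac1{(N+1)^2}\big)^{-1}<\mu<2\nu\lambda_{N+1}$. In this case put
\[
s=2,\qquad \eta=\nu\lambda_1-\alpha+\frac\mu2\Big(1-\frac1{(N+1)^2}\Big).
\]
\end{itemize}
If $\kappa=\pm1$, assume also that for some $d\in(0,1)$ and some $\epsilon$,
\begin{gather}
0<\epsilon\lambda_1\le\min\Big\{2\nu\lambda_1-\frac{\mu}{(N+1)^s},\ 2\eta\Big\},\label{eps}\\
\|u_0^{(\ell)}\|^2\le d\,\frac{\sqrt{\epsilon(2\eta-\epsilon\lambda_1)}\,\lambda_1^\ell}{c_0c_1}\,\|T^{-1}\|_\ell^{-2}.\label{smallKOY}
\end{gather}
Then $0<\eta\le\sigma$, and \eqref{plant} has a unique global solution. It belongs to $X^\ell$ and satisfies
\[
\|u(t)\|_{H^\ell}\le c_k\,e^{-\eta t}\|u_0\|_{H^\ell},\qquad t\ge0,
\]
where $c_k=c$ if $\kappa=0$ and $c_k=c/\sqrt{1-d}$ if $\kappa=\pm1$.
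\end{thm}

The two values of $\eta$ are called $\gamma$ and $\rho$ in \cite{KOY}, where only rates strictly below them are claimed for $\kappa=\pm1$.

\begin{rem}
Our statement differs from the printed ones in three respects.

(1) Compatibility is tacit in \cite{KOY}. It is necessary for a solution to lie in $X^1$; see Proposition \ref{prop:equiv}.

(2) In \cite[Theorem 1.5]{KOY} the range of $\epsilon$ is printed as $\epsilon\lambda_1\le\max\{\nu-\frac\mu{N+1},2\gamma\}$. We take this for a misprint: it can make the square root in \eqref{smallKOY} imaginary, and the proof in \cite[Section 4]{KOY} requires \eqref{eps} with $s=1$. We do not assert the radius \eqref{smallKOY} for printed values of $\epsilon$ outside \eqref{eps}. In case (b), our conditions are those that result from the parameters chosen in \cite[Section 5]{KOY}.

(3) We take $c^*$ and the $H^1$ operator norms on $(V,\|\cdot\|_1)$. This is what the estimates in \cite{KOY} require, since they compare norms of derivatives and apply \eqref{GN} to $Tw$, which need not vanish at $L$.

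Items (2) and (3) concern only the numerical value of the nonlinear radius.
\end{rem}

\subsection{Orientation}
Section \ref{sec:trans} reduces the plant to the target model. Theorems \ref{thm:lin}, \ref{thm:nl} and \ref{thm:KOY} are proved in Sections \ref{sec:lin}, \ref{sec:nl} and \ref{sec:modes}, respectively.

\section{Backstepping transformation}\label{sec:trans}

\subsection{Kernel}
The kernel is the entire function
\[
k(x,y)=-\frac{\mu y}{2\nu}\sum_{m=0}^\infty\Big(-\frac\mu{4\nu}\Big)^m\frac{(x^2-y^2)^m}{m!\,(m+1)!}.
\]
Since $(\partial_x^2-\partial_y^2)[y(x^2-y^2)^m]=4m(m+1)y(x^2-y^2)^{m-1}$, it satisfies $k_{xx}-k_{yy}=-\frac\mu\nu k$. Also $k(x,0)=0$ and $k(x,x)=-\frac{\mu x}{2\nu}$. Two integrations by parts give the classical identity
\[
(\Upsilon e_j)''-\Upsilon e_j''=2e_j(x)\frac{d}{dx}k(x,x)+\int_0^x(k_{xx}-k_{yy})\,e_j\,dy=-\frac\mu\nu(e_j+\Upsilon e_j).
\]
Thus $-(Te_j)''=(\lambda_j+\mu/\nu)Te_j$ for $j\le N$, while $Te_j=e_j$ for $j>N$. In both cases $w=e_j$ satisfies
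\begin{equation}\label{conj}
-\nu(Tw)''-\alpha Tw=TAw.
\end{equation}
The operator $T$ is bounded on $H^{-1}$, because $P_N$ maps $H^{-1}$ boundedly into $L^2$. Both sides of \eqref{conj} are therefore continuous from $H_0^1$ to $H^{-1}$, and \eqref{conj} holds for all $w\in H_0^1$.

\subsection{Invertibility}
The following is \cite[Definition 2.1]{KOY}, written in operator form.

\begin{defn}
Set $\Phi_0=0$ and, for $j\ge1$,
\[
b_j=(I-\Phi_{j-1})\Upsilon e_j,\qquad Q_j=I-\frac{(\cdot,e_j)\,b_j}{1+(b_j,e_j)},\qquad \Phi_j=Q_j(I-\Phi_{j-1})\Upsilon P_j.
\]
The pair $(\mu,N)$ is \emph{admissible} if the denominators are nonzero for $1\le j\le N$.
\end{defn}

\begin{lem}\label{lem:inv}
If $(\mu,N)$ is admissible, then $T$ is an isomorphism of each of $H^{-1}$, $L^2$, $H^1$, $V$ and $H^2$. Moreover $T^{-1}=I-\Phi_N$ and $P_NT^{-1}=\Gamma P_N$.
\end{lem}

\begin{proof}
Suppose that $T_{j-1}^{-1}=I-\Phi_{j-1}$ on $L^2$, as is true for $j=1$. Then $T_{j-1}^{-1}T_j=I+(\cdot,e_j)b_j$, and multiplying out shows that this operator has inverse $Q_j$. Hence $T_j^{-1}=Q_jT_{j-1}^{-1}$ and $\Phi_j=T_j^{-1}\Upsilon P_j=I-T_j^{-1}$. By induction $T^{-1}=I-\Phi_N$.

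Since $\Phi_N=\Phi_NP_N$, we get $P_NT^{-1}=\Gamma P_N$, and then $T^{-1}=I-\Upsilon P_NT^{-1}=I-\Upsilon\Gamma P_N$. So $T$ and $T^{-1}$ both have the form $I+\sum_{j\le N}(\cdot,e_j)f_j$ with smooth $f_j\in V$. They are therefore bounded on all the listed spaces.
\end{proof}

\begin{prop}\label{prop:equiv}
Let $(\mu,N)$ be admissible. Then $u$ solves \eqref{plant} if and only if $w=T^{-1}u$ solves \eqref{target} in the same sense. A datum $u_0\in H^1$ is compatible if and only if $w_0\in H_0^1$, and this holds whenever there is a solution in $X^1$.
\end{prop}

\begin{proof}
If $w\in H^1$ and $u=Tw$, then $P_Nw=\Gamma P_Nu$, so that
\[
u|_{x=0}=w|_{x=0},\qquad u|_{x=L}=w|_{x=L}+g(P_Nu).
\]
Hence $u$ satisfies the boundary conditions exactly when $w\in H_0^1$. In that case \eqref{conj} gives $u_t-\nu u_{xx}-\alpha u+\kappa u^3=T(w_t+Aw+\kappa F(w))$. Finally, if $u\in X^1$, then near $t=0$ the function $w$ is essentially bounded in $H_0^1$ and continuous in $H^{-1}$. This forces $w_0\in H_0^1$.
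\end{proof}

By Lemma \ref{lem:inv} and Proposition \ref{prop:equiv}, it suffices to prove Theorems \ref{thm:lin} and \ref{thm:nl} for $w$, in the norm $\|\cdot\|_\ell$, with $w_0\in L^2$ if $\ell=0$ and $w_0\in H_0^1$ if $\ell=1$. In coordinates, \eqref{target} reads
\begin{equation}\label{modes}
\hat w_j(t)=(w_0,e_j)-\int_0^t\big[\sigma_j\hat w_j+\kappa(F(w),e_j)\big]\,dt',\qquad j\ge1.
\end{equation}

\section{Linear theory}\label{sec:lin}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
For $\kappa=0$, the only function that satisfies \eqref{modes} is
\[
w(t)=\sum_{j\ge1}e^{-\sigma_jt}(w_0,e_j)\,e_j.
\]
By Parseval's identity,
\[
\|w(t)\|_\ell\le e^{-\sigma t}\|w_0\|_\ell,\qquad
\int_0^\tau\|w\|_{\ell+1}^2\,dt\le\|w_0\|_\ell^2\,\sup_j\lambda_j\int_0^\tau e^{-2\sigma_jt}\,dt.
\]
The supremum is finite because $\sigma_j/\lambda_j\to\nu$. So $w\in X^\ell$, and $w$ solves \eqref{target}. The solutions $u=e^{-\sigma_jt}Te_j$ show that the exponent is optimal.
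\end{proof}

\section{Nonlinear theory}\label{sec:nl}

We use two bounds on $F$, valid for $v,\tilde v\in H_0^1$:
\begin{align}
\|F(v)\|&\le c_0c_1\|v\|^2\|v\|_1,\label{F1}\\
\|F(v)-F(\tilde v)\|&\le C\big(\|v\|_1^2+\|\tilde v\|_1^2\big)\|v-\tilde v\|.\label{F2}
\end{align}
The first is \eqref{GN} applied to $Tv$. The second follows from $|a^3-b^3|\le\frac32(a^2+b^2)|a-b|$ and $V\subset L^\infty$. The letter $C$ denotes constants that depend only on the parameters of Theorem \ref{thm:nl}.

\begin{proof}[Proof of Theorem \ref{thm:nl}]
Note that $\sigma\ge\eta>0$ by \eqref{gap}. Let $z=z_m$ be the maximal solution, in the span of $e_1,\dots,e_m$, of the ordinary differential equation
\[
z_t+Az+\kappa P_mF(z)=0,\qquad z(0)=P_mw_0.
\]

\emph{Step 1: Decay.} For $i\in\{0,\ell\}$ put
\[
D_i=\sum_j\sigma_j\lambda_j^i\hat z_j^2\ \ge\ \sigma\|z\|_i^2,\qquad \theta=1-\frac{\|z\|^2}{R}.
\]
By \eqref{gap} and the inequality of arithmetic and geometric means,
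\begin{equation}\label{D}
D_i\ge\frac\epsilon2\|z\|_{i+1}^2+\Big(\eta-\frac{\epsilon\lambda_1}2\Big)\|z\|_i^2\ge c_0c_1R\,\|z\|_i\|z\|_{i+1}.
\end{equation}
Multiply the equation by $(-\partial_x^2)^iz$ and use \eqref{F1}. Since $\|z\|_1\|z\|_{2i}=\|z\|_i\|z\|_{i+1}$ for both $i=0$ and $i=1$, we obtain
\begin{equation}\label{key}
\frac12\frac d{dt}\|z\|_i^2\le-D_i+c_0c_1\|z\|^2\|z\|_i\|z\|_{i+1}\le-\theta D_i.
\end{equation}
The case $i=0$ gives $\theta'\ge2\sigma\theta(1-\theta)\ge0$ as long as $\theta>0$. By \eqref{small}, $\theta(0)\ge1-d$. Hence $1-d\le\theta\le1$ throughout, and $z$ is global. Moreover
\[
\frac d{dt}\frac{\|z\|_i^2}{\theta}\le-2\sigma\|z\|_i^2-2\sigma(1-\theta)\frac{\|z\|_i^2}\theta=-2\sigma\frac{\|z\|_i^2}\theta.
\]
Integrating this inequality, and integrating \eqref{key} with the help of \eqref{D}, we find
\begin{equation}\label{bounds}
\|z(t)\|_i^2\le\frac{e^{-2\sigma t}}{1-d}\|w_0\|_i^2,\qquad \int_0^\infty\|z\|_{i+1}^2\,dt\le\frac{\|w_0\|_i^2}{\epsilon(1-d)}.
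\end{equation}

\emph{Step 2: Convergence and uniqueness.} Let $m>n$ and $h=z_m-z_n$. Subtract the two equations and multiply by $h$. Using $A\ge0$, \eqref{F1}, \eqref{F2}, $\|z_n\|^2\le R$ and $\|z_m-P_nz_m\|\le\lambda_n^{-1/2}\|z_m\|_1$, we get
\begin{align*}
\frac12\frac d{dt}\|h\|^2&\le\|F(z_m)-F(z_n)\|\,\|h\|+\|F(z_n)\|\,\|z_m-P_nz_m\|\\
&\le C\big(\|z_m\|_1^2+\|z_n\|_1^2\big)\Big(\|h\|^2+\frac1n\Big).
\end{align*}
Gronwall's inequality and \eqref{bounds} give $\sup_{t\ge0}\|h(t)\|^2\le C(\|w_0-P_nw_0\|^2+1/n)$. So $z_m$ converges in $L^2$, uniformly in $t\ge0$, to some $w$.

By Fatou's lemma, applied to the Fourier coefficients, $w(t)\in H_0^1$ for a.e.\ $t$ and $w$ satisfies \eqref{bounds}. In particular $w\in X^\ell$, and $w$ decays as claimed. By \eqref{F2}, $F(z_m)\to F(w)$ in $L^1(0,\infty;L^2)$, so $w$ satisfies \eqref{modes}.

If $h$ is instead the difference of two solutions of \eqref{target}, the same estimate holds without the term $1/n$. Since $h(0)=0$, Gronwall's inequality gives $h=0$.
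\end{proof}

\section{Number of Fourier modes needed for decay}\label{sec:modes}

\begin{proof}[Proof of Theorem \ref{thm:KOY}]
In both cases the hypotheses give $\eta>0$ and $\mu<2\nu\lambda_1(N+1)^s$. So there are numbers $\epsilon$ that satisfy \eqref{eps}. We show that each of them satisfies \eqref{gap}.

Since $\epsilon<2\nu$, the sequence $\sigma_j-\frac\epsilon2(\lambda_j-\lambda_1)$ increases on $j\le N$ and on $j>N$. It is therefore enough to check $j=1$ and $j=N+1$. Clearly $\sigma_1\ge\eta$. Next, $\lambda_{N+1}-\lambda_1=N(N+2)\lambda_1$, so
\begin{align*}
\sigma_{N+1}-\frac\epsilon2(\lambda_{N+1}-\lambda_1)&=\nu\lambda_1-\alpha+\frac{N(N+2)}2\,(2\nu\lambda_1-\epsilon\lambda_1)\\
&\ge\nu\lambda_1-\alpha+\frac{\mu N(N+2)}{2(N+1)^s}\ge\eta.
\end{align*}
The last step uses $N+2\ge2$ if $s=1$, and is an equality if $s=2$. Thus \eqref{gap} holds and $\sigma\ge\eta$. The case $\kappa=0$ now follows from Theorem \ref{thm:lin}.

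Let $\kappa=\pm1$. We may assume $\epsilon\lambda_1<2\eta$, since otherwise $u_0=0$ and we can decrease $\epsilon$. By \eqref{smallKOY},
\[
\|w_0\|^2\le\lambda_1^{-\ell}\|w_0\|_\ell^2\le\lambda_1^{-\ell}\|T^{-1}\|_\ell^2\|u_0\|_\ell^2\le dR,
\]
and Theorem \ref{thm:nl} applies.
\end{proof}

\begin{rem}
By Theorem \ref{thm:lin}, an admissible pair gives the linear model the decay rate $\omega>0$ if and only if
\[
\mu\ge\omega+\alpha-\nu\lambda_1\qquad\text{and}\qquad(N+1)^2\ge\frac{\omega+\alpha}{\nu\lambda_1}.
\]
The threshold for $N$ thus grows like $\sqrt\omega$, whereas the one in case (a) grows linearly. No linear feedback that depends only on $P_Nu$ has a lower threshold, because $e^{-\sigma_{N+1}t}e_{N+1}$ solves the linear model under every such feedback.
\end{rem}

\end{document}
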